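\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Octil}{\tilde{\mathcal{O}}}
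\newcommand{\Thtil}{\tilde{\Theta}}
\newcommand{\xtil}{\tilde{x}}
\newcommand{\bmin}{b_{\mathrm{min}}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A Cube-Root Law for Safe Online Convex Optimization with Unknown Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization in $d$ dimensions when unknown linear constraints must hold in all $T$ rounds with probability $1-e^{-L}$. Hutchinson, Chen and Alizadeh attain regret $\Octil(d\sqrt{LT})$. We show that, for long enough horizons, the minimax regret is
\[
\Thtil\Big(\big(d+d^{3/4}L^{1/4}+d^{1/3}L^{1/2}\big)\sqrt T\Big).
\]
Our main result is the last term, which is caused by the adversarial costs. For $L\gtrsim d$, every safe algorithm suffers regret $\Omega(d^{1/3}\sqrt{LT})$, even if it is handed the true constraints and only has to verify them. With a fixed cost, verification is dimension-free. The matching algorithm certifies precisely only the actions near a sequence of anchor points, and it pays for each new anchor with negative regret.
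\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player repeatedly commits to an action $x_t$ and is then charged a convex cost $f_t(x_t)$ selected by an adversary \citep{zinkevich}. In the safe version of the problem, every action must also satisfy $Ax_t\le b$, where the matrix $A$ is seen only through noisy measurements of $Ax_t$ \citep{chaudhary}. The noise makes some probability $\delta$ of a violation unavoidable. When a violation damages equipment or harms a person, $\delta$ has to be very small, whereas it is usually enough for the regret to be small on average.

Write $L=\log(1/\delta)$. The algorithm OSOCO of \citet{hca} has regret $\Octil(d\sqrt{LT})$.\footnote{In the introduction we display only $d$, $L$ and $T$. Factors of $L$ are never hidden.} Using the determinant form of the confidence radius of \citet{abbasi} in their proof sharpens this to $\Octil(\sqrt{d(d+L)T})$, which is the best bound that we know of. Its term $\sqrt{dLT}$ is the cost of certifying the constraint precisely in all $d$ directions. If the cost never changes, then only one action needs a precise certificate, which costs $\sqrt{LT}$. An adversary, however, can keep pushing the player towards actions that have not been certified.

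We show that the adversary can force a polynomial dependence on $d$ in this way, but that the exponent is $1/3$ and not $1/2$. Our results are as follows:
\begin{itemize}
\item For $L\gtrsim d$, every safe algorithm has regret $\Omega(d^{1/3}\sqrt{LT})$ (Theorem~\ref{thm:lower}). The construction uses a box, one constraint and linear costs fixed in advance. The constraint is the same for every algorithm, so the bound holds even if the player is told what it is. A bound of $\Omega(d^{1/4}\sqrt{LT})$ of the same kind holds already for constant $\delta$ (Proposition~\ref{prop:quarter}).
\item We give an algorithm for general convex costs and adaptive adversaries that attains the exponent $1/3$ (Theorem~\ref{thm:upper}). Up to logarithms, its expected regret improves on $\sqrt{d(d+L)T}$ by the factor $\min\{(L/d)^{1/4},d^{1/6}\}$ when $L\ge d$.
\item Together with a lower bound on the cost of learning $A$, these results determine the minimax regret when safety and regret are required at two separate confidence levels (Corollary~\ref{cor:minimax}). For $L\ge d^3$, adversarial costs are harder than a fixed cost by a factor $\Thtil(d^{1/3})$ (Proposition~\ref{prop:ext}).
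\end{itemize}

The following heuristic explains the exponent. Certifying one action to accuracy $\varepsilon$ takes $L/\varepsilon^2$ rounds at distance $\varepsilon$ from the boundary, and so it costs regret $L/\varepsilon$. Certifying all directions to the coarser accuracy $\varepsilon/r$ costs $rdL/\varepsilon$. The coarse certificate extends each precise one to a neighborhood of relative radius $r$. An adversary who keeps one action optimal throughout can drive the player through about $1/r^2$ such neighborhoods. The total is $\varepsilon T+(rd+r^{-2})L/\varepsilon$, and its minimum over $r$ and $\varepsilon$ has order $d^{1/3}\sqrt{LT}$.

\subsection{Overview}

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:lower} gives the lower bounds. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:anal}. Section~\ref{sec:ext} treats the cases where a nominal constraint is supplied or the cost is fixed. Complete proofs are in the appendices.

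\subsection{Related work}

\paragraph{OCO with Unknown Static Constraints}
\citet{chaudhary} introduced the problem and obtained $\Octil(T^{2/3})$ regret. \citet{hca} reached $\Octil(\sqrt T)$ by running an online algorithm on an optimistic set and scaling its output into a pessimistic set, building on \citet{directional}. We use their model, their scaling step and their use of Hedge on a net. \citet{aggarwal} studies noisy constraint values without a strictly feasible action, where the goal is to bound the cumulative violation.

\paragraph{Lower Bounds in Safe Learning}
The lower bounds for hard constraints in \citet{pacchiano}, \citet{stradi} and \citet{zuo} focus on the horizon and the safety margin. The dependence on $\delta$ is usually absorbed into logarithmic factors, as in \citet{gangrade}. Without constraints, $\Omega(d\sqrt T)$ is classical for linear bandits. Proposition~\ref{prop:learn} uses the Gaussian prior and ball-shaped action set of \citet{rusmevichientong}, and it bounds a quantile of the regret, as do \citet{gerchinovitz}. We are not aware of an earlier result in which adversarial costs change the dimension dependence of the cost of safety.

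\paragraph{Nested Sets and Negative Regret}
Revealing a vertex of a cube a few coordinates at a time is the standard hard example for chasing nested convex bodies \citep{friedman,bubeck}. There the player pays for movement. Here movement is free, and the player pays for statistical uncertainty that it can reduce by exploring in advance. Lemma~\ref{lem:pess} uses the Gaussian mixture behind the confidence sets of \citet{abbasi} in the converse direction. On the algorithmic side, quadratic bonuses that cancel an error at the comparator appear in \citet{bartlett}, and our accounting for anchors is the be-the-leader argument \citep{kalai} with its strong convexity term retained.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $\one$ for the all-ones vector. Vector inequalities are componentwise. The standard Gaussian upper tail is $\bar\Phi$. The absolute constants $c,\delta_0>0$ are taken sufficiently small and $C$ sufficiently large. In our results, $\Octil$ and $\Thtil$ hide absolute constants and a factor of at most $\Lambda^2$, with $\Lambda$ defined in \eqref{eq:params}.

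\section{Problem Setup}
\label{sec:setup}

We work in the model of \citet{hca}. In round $t\in[T]$, the player picks $x_t\in\Xc\subseteq\Rb^d$. At the same time, the adversary picks a convex function $f_t$ on the basis of earlier rounds. The player then sees $f_t$ and $y_t=Ax_t+\epsilon_t$. The matrix $A\in\Rb^{n\times d}$, with rows $a_i^\top$, is unknown, and the limit $b\in\Rb^n$ is known. With $\Yc=\{x\in\Xc:Ax\le b\}$, the regret is
\[
R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\Yc}\sum_{t=1}^Tf_t(x).
\]

\begin{assumption}[Costs and action set]\label{ass:cost}
The set $\Xc$ is closed and convex and contains $0$. Each $f_t$ is differentiable. For all $x\in\Xc$, we have $\|x\|\le D/2$ and $\|\nabla f_t(x)\|\le G$.
\end{assumption}

\begin{assumption}[Constraints]\label{ass:con}
We have $\bmin:=\min_ib_i>0$ and $\|a_i\|\le S$ for all $i$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
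Given $x_1,\epsilon_1,\dots,\epsilon_{t-1},x_t$, each coordinate of $\epsilon_t$ is centered and $\rho$-subgaussian.
\end{assumption}

An \emph{instance} consists of a matrix, a noise law and an adversary that satisfy these assumptions.

\begin{definition}[Safety and minimax regret]
An algorithm is \emph{$\delta$-safe} if $\Pb(Ax_t\le b\ \forall t\in[T])\ge1-\delta$ on every instance. For $\delta'\ge\delta$, let $\mathcal R^\star(\delta,\delta')$ be the infimum of all $R$ such that, for every action set, some $\delta$-safe algorithm has $\Pb(R_T>R)\le\delta'$ on every instance.
\end{definition}

Throughout, we write
\begin{equation}\label{eq:params}
L=\log\tfrac1\delta,\quad L'=\log\tfrac1{\delta'},\quad \sigma=\frac{\rho}{\bmin},\quad \bar S=\frac{SD}{\bmin},\quad \Lambda=\log\big(3T(1+\bar S^2)\big).
\end{equation}
The lower bounds and the matching rates are stated for the following regime. Theorem~\ref{thm:upper} does not require it.

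\begin{assumption}[Regime]\label{ass:regime}
We have $d\ge2$, $\log n\le d$, $\sigma\ge d^{-1/3}$, $\bar S\ge7$ and $T\ge C\sigma^2d^2(d+L)$.
\end{assumption}

\section{Lower Bounds}
\label{sec:lower}

We bound the cost of certifying the constraint in Section~\ref{sec:cert} and the cost of learning it in Section~\ref{sec:learn}.

\subsection{Cost of Certification}
\label{sec:cert}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:regime} hold and let $L\ge Cd$. There are a box $\Xc$ and a matrix $A_0$ with the following property. For every $\delta$-safe algorithm, there is a fixed sequence of linear costs such that, with $A=A_0$ and Gaussian noise,
\[
\Pb\Big(R_T\ge c\,DG\sigma\,d^{1/3}\sqrt{LT}\Big)\ge\frac14 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. All of our lower bounds use one family of instances. Let $m\le d-1$, and let $\Uc\subseteq\Rb^m$ be a compact convex set that contains $0$ and lies in the ball of radius $\nu$ around $0$. The actions are pairs $(u,v)\in\Uc\times[0,2]$. The constraint and costs are
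\begin{equation}\label{eq:family}
v+\theta^\top u\le1,\qquad f_t(u,v)=-v+g_t^\top u,\qquad \|\theta\|,\|g_t\|\le1/\nu,
\end{equation}
and the noise is i.i.d.\ $\Nc(0,\sigma^2)$. For a parameter $\lambda>0$, let $W_t=\lambda I+\sum_{\tau<t}u_\tau u_\tau^\top$. We define the slack, the width and the information by
\[
s_t=1-v_t-\theta^\top u_t,\qquad w_t=\|u_t\|_{W_t^{-1}},\qquad \Gamma_t=\log\det(W_t/\lambda).
\]
OSOCO keeps a margin proportional to the width by design. The first lemma shows that every safe algorithm has to do so.

\begin{lemma}[Pessimism is necessary]\label{lem:pess}
For each $\eta\in(0,1)$ there is $C_\eta\ge1$ such that the following holds. Suppose that $L\ge C_\eta m$, $\lambda\ge24\sigma^2\nu^2L$ and $\|\theta\|\le1/(2\nu)$. Fix the costs and a $\delta$-safe algorithm. With probability at least $1-\eta$, every $s_t$ is nonnegative,
\begin{equation}\label{eq:pess}
s_t\ge\sigma\sqrt L\,w_t\quad\text{for all $t\in[T]$ with }\Gamma_t\le m,
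\end{equation}
and
\begin{equation}\label{eq:info}
\sum_{t=1}^Ts_t\ge\frac{\sigma\sqrt{L\lambda}}{\nu}\min\{m,\Gamma_{T+1}\}.
\end{equation}
\end{lemma}

It remains to find costs that force a large total width or a large amount of information. Given positive integers $h$ and $K$, take $m=Kh$, $\Uc=[-1,1]^m$, $\nu=\sqrt m$ and $\theta=0$. Split the first $K\ell$ rounds into $K$ blocks of length $\ell=\lfloor T/K\rfloor$. Draw $\xi$ uniformly from $\{-1,1\}^m$. For $t$ in block $k$, set
\begin{equation}\label{eq:adv}
f_t(u,v)=-v-\frac1m\sum_{j\le kh}\xi_ju_j,\qquad e_t=\sum_{j\le kh}(1-\xi_ju_{t,j})\ge0 ,
\end{equation}
and use $k=K$ in the leftover rounds. Thus block $k$ reveals the $h$ signs with indices in $J_k=\{(k-1)h+1,\dots,kh\}$. The feasible action $(\xi,1)$ is optimal in every round, so
\begin{equation}\label{eq:regid}
R_T=\sum_{t=1}^T\big(s_t+e_t/m\big).
\end{equation}

\begin{lemma}[Widths on a revealed cube]\label{lem:cube}
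Let $K=h^2\le T$ and $\lambda=h\ell$. For any algorithm, with probability at least $1/3$, at least one of the following holds:
\[
\text{\emph{(i)} }\ \Gamma_{T+1}\ge\frac m{12},\qquad
\text{\emph{(ii)} }\ \sum_te_t\ge\frac{m\ell}{2^{13}},\qquad
\text{\emph{(iii)} }\ \sum_tw_t\ge\frac{K\sqrt\ell}{384}.
\]
\end{lemma}

In words, the player explores widely, or ignores the costs, or keeps playing actions of large width. The difficulty is that the player may use the unrevealed coordinates in any way it likes, and it can explore a low-dimensional subspace cheaply. We handle this through the Cholesky pivots of $W_t$, taken in the order in which the signs are revealed. If (i) fails, most pivots are small. The new signs of a typical block then give a linear functional that is poorly determined by the past, and that is large on every action which agrees with the revealed signs.

The same costs give a weaker exponent with no requirement that $L\gtrsim d$, as we prove in Appendix~\ref{app:quarter}.

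\begin{proposition}\label{prop:quarter}
If the condition $L\ge Cd$ is replaced by $L\ge6$, then Theorem~\ref{thm:lower} holds with $d^{1/4}$ in place of $d^{1/3}$.
\end{proposition}

\subsection{Cost of Learning}
\label{sec:learn}

A player who is not told the constraint must also gather information about it, and \eqref{eq:info} puts a price on that information. This gives the following bound, proved in Appendix~\ref{app:learn}.

\begin{proposition}\label{prop:learn}
Let Assumption~\ref{ass:regime} hold, and suppose that $\delta\le\delta'\le\delta_0$ and $L\le d^2(d+L')$. There is an action set on which every $\delta$-safe algorithm satisfies
\[
\Pb\Big(R_T\ge c\,DG\sigma\sqrt{dT}\,(d+L)^{1/4}(d+L')^{1/4}\Big)>\delta'
\]
on some instance with a fixed linear cost.
\end{proposition}

\section{Algorithm}
\label{sec:alg}

We match the lower bounds with \emph{Anchored Safe OCO} (Algorithm~\ref{alg:main}). We describe it in normalized units, obtained by dividing the actions by $D$, the costs by $DG$ and the $i$th constraint by $b_i$. Then $D=G=1$ and $b=\one$, the rows have norm at most $\bar S$, and the noise is $\sigma$-subgaussian. Let
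\[
V_t=\lambda I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \hat A_t=\Big(\sum_{\tau<t}y_\tau x_\tau^\top\Big)V_t^{-1}.
\]
The algorithm uses two confidence radii $\alpha\le\beta$. Safety relies only on the larger one.

\begin{algorithm}[t]
\caption{Anchored Safe OCO}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Net $\Zc\subseteq\Xc$ and parameters $\lambda,\alpha,\beta,B,N,\mu,r$. Set $t=1$.
\WHILE{$t\le T$ and fewer than $N$ Hedge rounds have been played}
\IF{some $x\in\Zc$ has $B\|\pi_t(x)\|_{V_t^{-1}}^2>1$}
\STATE \emph{Forced round:} play $x_t=\pi_t(x)$.
\ELSE
\STATE \emph{Hedge round:} draw $\xtil_t$ from Hedge on $\Zc$ and play $x_t=\pi_t(\xtil_t)$.
\STATE Give Hedge the loss $\hat f_t(x)=f_t(\pi_t(x))-B\|\pi_t(x)\|^2_{V_t^{-1}}$.
\ENDIF
\STATE $t=t+1$.
\ENDWHILE
\STATE Set $t_0=t$, $V=V_t$ and $\hat A=\hat A_t$, and define $\Kc$ by \eqref{eq:K}.
\FOR{$t=t_0,\dots,T$}
\STATE Compute the leader $z_t$ by \eqref{eq:leader}.
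\IF{$t=t_0$ or $|z_t-\bar z|>r$}
\STATE \emph{New phase:} set $\bar z=z_t$ and $\Ic=\emptyset$, and restart online gradient descent (OGD) on $\{x\in\Kc:|x-\bar z|\le r\}$.
\ENDIF
\STATE Receive $\xtil_t$ from OGD.
\STATE Set $\gamma_t=1/2$ if $\Ic=\emptyset$. Otherwise set $\gamma_t=1/\min\{2,\max\{1,U_t\}\}$, with $U_t$ from \eqref{eq:U}.
\STATE Play $x_t=\gamma_t\xtil_t$, give $f_t$ to OGD, and add $t$ to $\Ic$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Exploration Stage}
A point $x$ is made safe by the scaling
\[
\pi_t(x)=\frac{x}{\max\big\{1,\ \max_i\hat a_{t,i}^\top x+\beta\|x\|_{V_t^{-1}}\big\}} .
\]
Hedge is run on the scaled points with a bonus that is quadratic in the width. As a result, the player has negative regret against any comparator that remains poorly explored. The forced rounds keep the bonus bounded.

\paragraph{Anchored Stage}
The estimate is now frozen, and we abbreviate $|x|=\|x\|_{V^{-1}}$ for vectors $x$. Candidate actions come from the compact convex set
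\begin{equation}\label{eq:K}
\Kc=\big\{x\in\Xc:\ \hat Ax+\alpha|x|\one\le\one,\ \ \hat Ax+\beta|x|\one\le2\cdot\one\big\}.
\end{equation}
The first condition makes $x$ feasible at confidence $1-\delta'$. The second makes $x/2$ feasible at confidence $1-\delta$. The regularized leader is
\begin{equation}\label{eq:leader}
z_t=\argmin_{x\in\Kc}F_t(x),\qquad F_t(x)=\mu|x|^2+\sum_{\tau=t_0}^{t-1}f_\tau(x).
\end{equation}
The candidates stay within distance $r$ of an anchor $\bar z$, which is replaced when the leader leaves that neighborhood.

\paragraph{Certification in Each Round}
The candidates of a phase are close to each other, so the error of $\hat A$ is nearly the same at all of them. We estimate it by averaging the residuals over the earlier rounds $\Ic$ of the phase:
\begin{equation}\label{eq:U}
U_t=\max_{i\in[n]}\bigg(\hat a_i^\top\xtil_t+\frac{\sum_{\tau\in\Ic}(y_{\tau,i}-\hat a_i^\top x_\tau)+\beta\sqrt{|\Ic|}}{\sum_{\tau\in\Ic}\gamma_\tau}\bigg)+2\beta r .
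\end{equation}

\section{Analysis}
\label{sec:anal}

\subsection{Regret and Safety Guarantees}

Let $\bar d=d\Lambda$ and $\lambda=1/(1+\bar S^2)$. Let $\Zc$ be a maximal $1/(T(1+\bar S))$-separated subset of $\Xc$. Set
\begin{gather}
\alpha=1+\sigma\sqrt{\bar d+2\log(4n/\delta')},\qquad
\beta=1+\sigma\sqrt{\bar d+2\log(8nT^2/\delta)},\notag\\
\bar R=\sqrt{\bar d\alpha\beta T}+\bar d^{1/3}\beta\sqrt T+16\bar d\beta^2,\label{eq:Rbar}\\
B=\frac{\bar R}{\bar d},\qquad N=\min\Big\{T,\Big\lceil\frac{\bar R^2}{\bar d\beta^2}\Big\rceil\Big\},\qquad \mu=\frac{BN}{16},\qquad r=\Big(\frac\beta\mu\Big)^{1/3}.\notag
\end{gather}
Hedge uses the learning rate $\sqrt{2\bar d/N}$, and the $k$th step of OGD has size $1/\sqrt k$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:cost}--\ref{ass:noise} hold and let $0<\delta\le\delta'<1$. Then Algorithm~\ref{alg:main} is $\delta$-safe and, with probability at least $1-\delta'$,
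\[
R_T\le DG\Big(86\,\bar R+\sqrt{2T\log(4/\delta')}\Big).
\]
\end{theorem}

The proof (Appendix~\ref{app:upper}) splits the regret against a feasible net point $x$ as
\[
\underbrace{\sum_{t<t_0}\big(f_t(x_t)-f_t(x)\big)}_{\text{Term I}}+\underbrace{\sum_{t\ge t_0}\big(f_t(x_t)-f_t(x)\big)}_{\text{Term II}} .
\]
The next two lemmas are in normalized units. They hold for all $x\in\Zc\cap\Yc$ at once, on one event of probability at least $1-\delta'$.

\begin{lemma}[Exploration stage]\label{lem:one}
Let $N'\le N$ be the number of Hedge rounds. Then
\[
\mathrm{Term\ I}\le2B\bar d+\frac{N\beta^2}{2B}+\sqrt{2\bar dT}+\sqrt{2T\log(4/\delta')}-\frac{BN'}8|x|^2 .
\]
Moreover, $\beta|x|\le1/2$ if $N'\ge1$.
\end{lemma}

\begin{lemma}[Anchored stage]\label{lem:two}
If $t_0\le T$, then
\[
\mathrm{Term\ II}\le7\beta\sqrt T+27\beta rT+\frac{\alpha^2T^2}{4\mu}+2\mu|x|^2 .
\]
\end{lemma}

The proof of Lemma~\ref{lem:two} does not bound the number of phases. Each change of anchor lowers the regret by $\mu r^2/2$, and this pays for the next certificate. The price is the regularization term at the comparator, which is cancelled by the negative term of Lemma~\ref{lem:one}.

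\subsection{Minimax Regret}

Combining the upper and lower bounds gives the following (Appendix~\ref{app:rest}).

\begin{corollary}\label{cor:minimax}
Under Assumption~\ref{ass:regime}, for all $\delta\le\delta'\le\delta_0$,
\[
\mathcal R^\star(\delta,\delta')=\Thtil\Big(DG\sigma\sqrt T\,\Big[\sqrt d\,(d+L)^{1/4}(d+L')^{1/4}+d^{1/3}\sqrt L\Big]\Big).
\]
The minimax value of $\Eb[\max\{R_T,0\}]$ over $\delta$-safe algorithms is
\[
\Thtil\Big(DG\sigma\sqrt T\,\big[d+d^{3/4}L^{1/4}+d^{1/3}L^{1/2}\big]\Big).
\]
\end{corollary}

The three terms lead for $L\le d$, for $d\le L\le d^{5/3}$ and for $L\ge d^{5/3}$, respectively. Theorem~1 of \citet{hca} uses a single confidence level. Taking $\delta'=\delta$ shows that a statement of that form can be improved to $\sqrt{d(d+L)T}$ and no further.

\section{Extension to Nominal Constraints and Fixed Costs}
\label{sec:ext}

The two terms of $\mathcal R^\star$ have different causes, and each can be reduced separately. The following is proved in Appendix~\ref{app:rest}.

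\begin{proposition}\label{prop:ext}
Let Assumption~\ref{ass:regime} hold and let $\delta\le\delta'<1$.
\begin{itemize}
\item \emph{(Nominal constraint)} For every matrix $A_0$ there is a $\delta$-safe algorithm such that, if $A=A_0$, then $R_T=\Octil\big(DG\sigma d^{1/3}\sqrt{(d+L)T}\big)$ with probability at least $1-\delta'$.
\item \emph{(Fixed cost)} There is a $\delta$-safe algorithm such that, if $f_1=\dots=f_T$, then with probability at least $1-\delta'$,
\[
R_T=\Octil\Big(DG\sigma\sqrt T\big[\sqrt d\,(d+L)^{1/4}(d+L')^{1/4}+\sqrt L\big]\Big).
\]
\end{itemize}
\end{proposition}

By the first part and Theorem~\ref{thm:lower}, verifying a correct model under adversarial costs has price $\Thtil(DG\sigma d^{1/3}\sqrt{LT})$ for all $L\ge Cd$. Under a fixed cost, the player can instead restrict itself to the segment from $0$ to the nominal optimum. Theorem~\ref{thm:upper} with $d=1$ then gives a bound that is free of the dimension. The second part shows that the separation by $d^{1/3}$ persists without a nominal model when $\delta'$ is constant and $L\ge d^3$.

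\section{Future Work}

Three questions remain. First, when $L\ll d$ we do not know the exact price of verifying a correct model, although Proposition~\ref{prop:quarter} shows that it is polynomial in $d$. Second, our bounds are only shown to match when $\log n\le d$. Third, the anchored stage solves only convex programs, but the exploration stage uses a net of exponential size. We do not know whether the exponent $1/3$ can be attained in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:lower} (Cost of Certification)}
\label{app:lower}

\subsection{Notation and Assumptions}

We first embed the family \eqref{eq:family} in the model of Section~\ref{sec:setup}. Map $(u,v)$ to $\frac{D}{2\sqrt5}(u/\nu,v,0)\in\Rb^d$, which has norm at most $D/2$. In a row whose limit is $\bmin$, place the vector $\frac{2\sqrt5\,\bmin}{D}(\nu\theta,1,0)$, and set the other rows to zero. Multiply the costs by $DG/7$. Since $2\sqrt{10}\le7\le\bar S$, Assumptions~\ref{ass:cost}--\ref{ass:noise} hold. It therefore suffices to prove the lower bounds for \eqref{eq:family} without the factor $DG$.

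With the costs fixed, let $\Pb_\theta$ be the law of the play under $\theta$. Let $\Fc_t$ be generated by the algorithm's random seed and $y_1,\dots,y_{t-1}$, so that $(u_t,v_t)$ is $\Fc_t$-measurable. A standard Gaussian vector in $\Rb^m$ has norm at most $\sqrt m+\sqrt{2L}\le\sqrt{6\max\{m,L\}}$ with probability at least $1-\delta$. Hence, for $\zeta\sim\Nc(0,\sigma^2\lambda^{-1}I)$,
\begin{equation}\label{eq:tail}
\lambda\ge24\sigma^2\nu^2\max\{m,L\}\quad\Longrightarrow\quad\Pb\big(\|\zeta\|>1/(2\nu)\big)\le\delta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pess} (Pessimism is Necessary)}

Choose $C_\eta$ so large that $L\ge C_\eta m$ implies
\[
m+2\log(3/\eta)\le L/100,\qquad \bar\Phi(1.1\sqrt L)\ge e^{-2L/3},\qquad 2e^{-L/4}\le\eta/3 .
\]

\paragraph{A perturbed constraint:}
Draw $\zeta\sim\Nc(0,\sigma^2\lambda^{-1}I)$, run the algorithm under $\theta+\zeta$, and call the joint law $\Qb$. The parameter $\theta+\zeta$ is admissible when $\|\zeta\|\le1/(2\nu)$. By \eqref{eq:tail} and safety, the perturbed constraint is violated with $\Qb$-probability at most $2\delta$. Put
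\[
\hat\zeta_t=W_t^{-1}\sum_{\tau<t}u_\tau(y_\tau-v_\tau-\theta^\top u_\tau),\qquad H_t=\|\hat\zeta_t\|_{W_t}/\sigma .
\]
Completing the square in the Gaussian likelihood shows that, under $\Qb$, the law of $\zeta$ given $\Fc_t$ is $\Nc(\hat\zeta_t,\sigma^2W_t^{-1})$, and that
\[
Z_t:=\frac{d\Qb}{d\Pb_\theta}\Big|_{\Fc_t}=\exp\big((H_t^2-\Gamma_t)/2\big).
\]

\paragraph{The first round with too little slack:}
We keep computing $s_t$ with the unperturbed $\theta$, so it is $\Fc_t$-measurable. Let $t^\star$ be the first round with
\[
\Gamma_t\le m,\qquad H_t\le\sqrt L/10,\qquad s_t<\sigma\sqrt L\,w_t,
\]
and let $t^\star=\infty$ if there is none. The action in round $t$ violates the perturbed constraint when $\zeta^\top u_t>s_t$. Given $\Fc_t$, the variable $\zeta^\top u_t$ is Gaussian with standard deviation $\sigma w_t$ and mean at least $-\sigma H_tw_t$. On $\{t^\star=t\}$, a violation therefore has conditional probability at least $\bar\Phi(1.1\sqrt L)\ge e^{-2L/3}$. (If $w_t=0$, then $s_t<0$ and the violation is certain.) On the same event, $Z_t\ge e^{-m/2}\ge e^{-L/200}$. Summing over $t$ gives
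\[
2e^{-L}\ge e^{-2L/3}\,\Qb(t^\star\le T)\ge e^{-3L/4}\,\Pb_\theta(t^\star\le T).
\]
Thus $\Pb_\theta(t^\star\le T)\le\eta/3$.

\paragraph{Completing the proof:}
Under $\Pb_\theta$, the process $Z_t$ is a nonnegative martingale with mean one. By Ville's inequality, $\max_tZ_t\le3/\eta$ with probability at least $1-\eta/3$. In that case, $\Gamma_t\le m$ implies $H_t^2\le m+2\log(3/\eta)\le L/100$. If also $t^\star=\infty$, then \eqref{eq:pess} follows. All slacks are nonnegative with probability at least $1-\delta\ge1-\eta/3$.

Finally, $w_t\le\nu/\sqrt\lambda$, so $\Gamma_{t+1}-\Gamma_t=\log(1+w_t^2)\le\nu w_t/\sqrt\lambda$. Summing over the rounds with $\Gamma_t\le m$ gives
\[
\min\{m,\Gamma_{T+1}\}\le\frac{\nu}{\sqrt\lambda}\sum_{t:\,\Gamma_t\le m}w_t .
\]
Together with \eqref{eq:pess} and $s_t\ge0$, this proves \eqref{eq:info}. \qed

\subsection{Proof of Lemma~\ref{lem:cube} (Widths on a Revealed Cube)}

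\paragraph{Pivots:}
For $W\succeq\lambda I$ and $j\in[m]$, let
\[
\Pi_j(W)=\min\big\{q^\top Wq:\ q\in\Rb^{j-1}\times\{1\}\times\{0\}^{m-j}\big\},
\]
and let $q_j(W)$ be the minimizer. Then $\Pi_j(W)\ge\lambda$, and $\Pi_j$ is nondecreasing in $W$. By optimality, the first $j-1$ coordinates of $Wq_j$ vanish, so $q_i^\top Wq_j=0$ for $i<j$. The matrix with columns $q_1,\dots,q_m$ is unit triangular, and therefore $\det W=\prod_j\Pi_j(W)$.

\paragraph{Fresh indices:}
Let $W^k=W_{(k-1)\ell+1}$ be the Gram matrix at the start of block $k$. Call $j\in J_k$ \emph{fresh} if $|q_j(W^k)^\top\xi|\ge1$. The matrix $W^k$ depends only on the seed, the noise and $\xi_1,\dots,\xi_{(k-1)h}$. So $q_j(W^k)^\top\xi$ is the sum of $\xi_j$ and a quantity that is independent of $\xi_j$. Hence each index is fresh with probability at least $1/2$. By Markov's inequality for the number of indices that are not fresh, at least $m/4$ indices are fresh with probability at least $1/3$. Assume that this happens and that (i) and (ii) fail. We prove (iii).

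\paragraph{Good blocks:}
Call $j$ \emph{light} if $\Pi_j(W_{T+1})\le2\lambda$. The terms of $\sum_j\log(\Pi_j(W_{T+1})/\lambda)=\Gamma_{T+1}<m/12$ are nonnegative, so fewer than $m/8$ indices are not light. Thus at least $m/8$ indices are both fresh and light. It follows that at least $K/16$ of the sets $J_k$ contain $h/16$ or more such indices.

Since (ii) fails, fewer than $K/32$ blocks have $\sum_{t\in\text{block}}e_t>h\ell/256$. So at least $K/32$ blocks are \emph{good}, meaning that $J_k$ has at least $h/16$ fresh and light indices and that $\sum_{t\in\text{block}}e_t\le h\ell/256$.

\paragraph{The width in a good block:}
Fix a good block $k$, and write $q_j=q_j(W^k)$ and $\Pi_j=\Pi_j(W^k)$. Define $\psi>0$ and $\phi\in\Rb^m$ by
\[
\psi^2=\sum_{j\in J_k}\frac{(q_j^\top\xi)^2}{\Pi_j},\qquad \phi=\frac1\psi\sum_{j\in J_k}\frac{q_j^\top\xi}{\Pi_j}\,q_j .
\]
A light index has $\Pi_j\le\Pi_j(W_{T+1})\le2\lambda$, so $\psi^2\ge h/(32\lambda)=1/(32\ell)$. By orthogonality, $\phi^\top W^k\phi=1$, and hence $\|\phi\|^2\le1/\lambda$. Also, $\phi^\top\xi=\psi$, and $\phi$ is supported on the first $kh$ coordinates. For $t$ in the block, Cauchy--Schwarz and $|u_{t,j}-\xi_j|=1-\xi_ju_{t,j}\le2$ give
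\[
(\phi^\top u_t-\psi)^2\le\frac1\lambda\sum_{j\le kh}(u_{t,j}-\xi_j)^2\le\frac{2e_t}{\lambda}.
\]
Summing over the block, $\sum_t(\phi^\top u_t-\psi)^2\le1/128\le\psi^2\ell/4$. Consequently, with sums over the block,
\[
\sum_t\phi^\top u_t\ge\frac{\psi\ell}2,\qquad \sum_t(\phi^\top u_t)^2\le\frac94\psi^2\ell .
\]
Every $t$ in the block then has $\|\phi\|_{W_t}^2\le1+\frac94\psi^2\ell\le36\psi^2\ell$. Since $w_t\ge|\phi^\top u_t|/\|\phi\|_{W_t}$, the widths in the block sum to at least
\[
\frac{\psi\ell/2}{6\psi\sqrt\ell}=\frac{\sqrt\ell}{12}.
\]
Adding this over the good blocks proves (iii). \qed

\subsection{Completing the proof}

Let $h=\lfloor(d-1)^{1/3}\rfloor$, so that $h\ge d^{1/3}/2$. Take $K=h^2$, $m=h^3$ and $\lambda=h\ell$, and use the costs \eqref{eq:adv}. The matrix $A_0$ corresponds to $\theta=0$. By Assumption~\ref{ass:regime} and $K^3=m^2\le d^2$,
\begin{equation}\label{eq:ell}
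\ell\ge\frac T{2K}\ge\frac C2\,\sigma^2K^2L .
\end{equation}
In particular, $\lambda\ge24\sigma^2mL$. So Lemma~\ref{lem:pess} applies for each $\xi$ with $\eta=1/12$. Its event and the event of Lemma~\ref{lem:cube} hold together with probability at least $1/4$. All terms of \eqref{eq:regid} are then nonnegative, and there are three cases.
\begin{itemize}
\item If (i) holds, \eqref{eq:info} gives $R_T\ge\sigma\sqrt{Lm\lambda}/12=\sigma K\sqrt{L\ell}/12$.
\item If (ii) holds, \eqref{eq:ell} gives $R_T\ge\ell/2^{13}\ge\sigma K\sqrt{L\ell}/384$.
\item If (iii) holds and (i) fails, then \eqref{eq:pess} applies in every round, and $R_T\ge\sigma K\sqrt{L\ell}/384$.
\end{itemize}
We have $K\sqrt\ell\ge h\sqrt{T/2}\ge d^{1/3}\sqrt{T/8}$, which gives the stated bound. The probability $1/4$ is an average over $\xi$, so some fixed $\xi$ attains it. \qed

\section{Proof of Proposition~\ref{prop:quarter} (Constant Confidence)}
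\label{app:quarter}

Use the costs \eqref{eq:adv} with $K=h=\lfloor\sqrt{d-1}\rfloor\ge\sqrt d/2$ and $m=h^2$. Put $\varepsilon=\sigma\sqrt{L/(8\ell)}$. Assumption~\ref{ass:regime} gives $\ell\ge T/(2h)$ and $\varepsilon\le1/h$. Let $\theta^k$ have coordinates $\varepsilon\xi_j/h$ for $j\in J_k$ and zero elsewhere. Then $\|\theta^k\|\le1/h=1/\nu$.

Let $\Pb_0$ and $\Pb_k$ be the joint laws of $\xi$ and the first $k\ell$ rounds under the parameters $0$ and $\theta^k$. Under $\Pb_0$, an action taken before block $k$ is independent of the signs in $J_k$, so $\Eb_0(u_t^\top\theta^k)^2\le\varepsilon^2/h$. Within block $k$, we have $(u_t^\top\theta^k)^2\le\varepsilon^2$. By the chain rule,
\[
\mathrm{KL}(\Pb_0,\Pb_k)\le\frac{1}{2\sigma^2}\Big(\frac{(k-1)\ell\varepsilon^2}{h}+\ell\varepsilon^2\Big)\le\frac L8 .
\]
Let $E_k$ be the event that some action in block $k$ violates the constraint $\theta^k$. Safety gives $\Pb_k(E_k)\le\delta$, and data processing gives $\mathrm{KL}(\Pb_0,\Pb_k)\ge\Pb_0(E_k)L-\log2$. Since $L\ge6$, we get $\Pb_0(E_k)\le1/4$.

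Under $\theta=0$, with probability at least $1/2-\delta\ge1/4$, all slacks are nonnegative and at most half of the events $E_k$ occur. In a block where $E_k$ does not occur,
\[
s_t=1-v_t\ge u_t^\top\theta^k\ge\varepsilon-\varepsilon e_t/h\ge\varepsilon-e_t/m .
\]
By \eqref{eq:regid}, $R_T\ge K\ell\varepsilon/2\ge\sigma\sqrt{hLT}/8$. As before, some fixed $\xi$ attains this probability. \qed

\section{Proof of Proposition~\ref{prop:learn} (Cost of Learning)}
\label{app:learn}

Let $m=d-1$, let $\Uc$ be the unit ball, and take $\nu=1$ and $g_t=0$. Let $\kappa=10^{-4}$, and let $C_\kappa$ be the constant of Lemma~\ref{lem:pess} for $\eta=\kappa$. Put $\bar L=\max\{m,L\}$, $\bar L'=\max\{m,L'\}$ and
\[
\lambda=\frac{T}{\kappa m}\sqrt{\frac{C_\kappa\bar L'}{\bar L}},\qquad
R_0=0.4\,\sigma T\sqrt{\frac{\bar L'}\lambda}=0.4\,\sigma\sqrt{\kappa mT}\Big(\frac{\bar L\bar L'}{C_\kappa}\Big)^{1/4}.
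\]
The hypothesis gives $\bar L\le3d^2\bar L'$, so $\lambda\ge24\sigma^2\bar L$ by Assumption~\ref{ass:regime}. Let $Y=\sum_t(1-v_t)$. For $\|\theta\|\le1$, the regret equals
\[
R:=Y+T\|\theta\|\ \ge\ \sum_ts_t .
\]
Suppose for a contradiction that $\Pb_\theta(R\ge R_0)\le\delta'$ whenever $\|\theta\|\le1$. Draw $\theta\sim\Nc(0,\sigma^2\lambda^{-1}I)$, and let $\Pb$ be the joint law. By \eqref{eq:tail}, $\Pb(R\ge R_0)\le2\delta'$, and a violation has probability at most $2\delta$.

\paragraph{The information is small:}
We claim that $\Pb(\Gamma_{T+1}>\kappa m)\le2\kappa$. If $L<C_\kappa m$, then $\bar L\le C_\kappa\bar L'$, and so $\Gamma_{T+1}\le T/\lambda\le\kappa m$ always. Otherwise $\bar L=L$, and \eqref{eq:info} holds outside an event of probability $\kappa+\delta$. When it holds, $\Gamma_{T+1}>\kappa m$ implies $R\ge\kappa m\sigma\sqrt{L\lambda}\ge R_0$. So $\Pb(\Gamma_{T+1}>\kappa m)\le\kappa+3\delta'\le2\kappa$.

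\paragraph{The player gains little:}
Given $\Fc_{T+1}$, the law of $\theta$ is $\Nc(\hat\theta,\sigma^2W^{-1})$, where $W=W_{T+1}$ and $\hat\theta$ is the posterior mean. Using $1-1/p\le\min\{1,\log p\}$ for $p\ge1$,
\[
\Eb\|\hat\theta\|^2=\frac{\sigma^2}\lambda\,\Eb\tr(I-\lambda W^{-1})\le\frac{\sigma^2}{\lambda}\,\Eb\min\{m,\Gamma_{T+1}\}\le\frac{3\kappa m\sigma^2}{\lambda}.
\]
So $\|\hat\theta\|\le0.1\,\sigma\sqrt{m/\lambda}$ with probability at least $0.97$. A play without violations has $Y\ge\theta^\top\sum_tu_t$. Hence, on the $\Fc_{T+1}$-measurable event $\{Y<\hat\theta^\top\sum_tu_t\}$, a violation has conditional probability at least $1/2$. That event therefore has probability at most $4\delta$. It follows that
\[
\Ec=\big\{\Gamma_{T+1}\le\kappa m,\ \ Y\ge-0.1\,\sigma T\sqrt{m/\lambda}\big\}\in\Fc_{T+1}
\]
has probability at least $0.95$. On $\Ec$, we have $R\ge R_0$ whenever $\|\theta\|\ge0.5\,\sigma\sqrt{\bar L'/\lambda}$.

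\paragraph{Completing the proof:}
If $\bar L'=m$, the Paley--Zygmund inequality gives $\Pb(\chi^2_m\ge m/4)\ge3/16$. Thus $\Pb(R\ge R_0)\ge3/16-0.05>2\delta'$.

If $\bar L'=L'$, note that on $\Ec$ the matrix $W$ has an eigenvalue of at most $e^\kappa\lambda\le2\lambda$. Along the corresponding eigenvector, $\theta$ is conditionally Gaussian with variance at least $\sigma^2/(2\lambda)$. Thus, for $\delta_0$ small enough,
\[
\Pb(R\ge R_0)\ge0.95\,\bar\Phi\big(\sqrt{L'/2}\big)\ge0.95\,e^{-L'/2}>2\delta' .
\]
Both cases give a contradiction, and $R_0$ has the order stated in the proposition. \qed

\section{Proof of Theorem~\ref{thm:upper} (Regret and Safety Guarantees)}
\label{app:upper}

\subsection{Side lemmas}

We work in normalized units. Since $\|x_t\|\le1/2$, we have $\log\det(V_{T+1}/\lambda)\le d\log(1+T/(4\lambda))\le\bar d$. A volume comparison gives $\log|\Zc|\le d\log(1+T(1+\bar S))\le\bar d$. Also, $\sqrt\lambda\,\bar S\le1$ and $B\ge16\beta^2$. We use the following published results.
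\begin{itemize}
\item[(F1)] \citep[Theorem~2]{abbasi} For each row $i$, with probability at least $1-\eta$ and for all $t$,
\[
\|\hat a_{t,i}-a_i\|_{V_t}\le\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\eta)}+\sqrt\lambda\,\bar S .
\]
\item[(F2)] \citep[Lemma~11]{abbasi} For any sequence of actions,
\[
\textstyle\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2\log\det(V_{T+1}/\lambda).
\]
\item[(F3)] \citep[Theorem~2.2]{cbl} Suppose that the losses of each round lie in an interval of length $2$. Over at most $N$ rounds, the mean loss of Hedge with rate $\eta$ exceeds the loss of any expert by at most $\log|\Zc|/\eta+\eta N/2$.
\item[(F4)] \citep[Theorem~3.1]{hazan} On a convex set of diameter at most $1$, with gradients of norm at most $1$, OGD with steps $1/\sqrt k$ has regret at most $\frac32\sqrt\ell$ after any number $\ell$ of rounds.
\end{itemize}

\subsection{High probability events}

Let $\mathcal H$ be the set of Hedge rounds, and let $p_t$ be the distribution of Hedge. Define
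\begin{align*}
\Ec_\beta&=\big\{\|\hat a_{t,i}-a_i\|_{V_t}\le\beta\ \ \forall t,i\big\},\qquad
\Ec_\alpha=\big\{\|\hat a_{t,i}-a_i\|_{V_t}\le\alpha\ \ \forall t,i\big\},\\
\Ec_{\rm sum}&=\Big\{\big|\textstyle\sum_{t\in\Ic}\epsilon_{t,i}\big|\le\beta\sqrt{|\Ic|}\ \text{ for all intervals $\Ic\subseteq[T]$ and all $i$}\Big\},\\
\Ec_{\rm az}&=\Big\{\textstyle\sum_{t\in\mathcal H}\big(\hat f_t(\xtil_t)-\Eb_{x\sim p_t}\hat f_t(x)\big)\le\sqrt{2T\log(4/\delta')}\Big\}.
\end{align*}
By (F1), $\Ec_\beta$ fails with probability at most $\delta/4$ and $\Ec_\alpha$ with probability at most $\delta'/4$. By a union bound, $\Ec_{\rm sum}$ fails with probability at most $2nT^2e^{-\beta^2/(2\sigma^2)}\le\delta/4$. In a Hedge round, $\hat f_t$ is determined before $\xtil_t$ is drawn, and its values on $\Zc$ lie in an interval of length $2$. By the Azuma--Hoeffding inequality, $\Ec_{\rm az}$ fails with probability at most $\delta'/4$. All four events therefore hold with probability at least $1-\delta'$, and we prove Lemmas~\ref{lem:one} and~\ref{lem:two} on their intersection.

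\subsection{Safety}

Here we assume only $\Ec_\beta\cap\Ec_{\rm sum}$, which has probability at least $1-\delta$. In the exploration stage, $a_i^\top x\le\hat a_{t,i}^\top x+\beta\|x\|_{V_t^{-1}}$ for all $x$. Hence every $\pi_t(x)$ is feasible.

In the anchored stage, the second condition in \eqref{eq:K} gives $a_i^\top\xtil_t\le2$. So the first round of each phase is safe. Now let $k=|\Ic|\ge1$, and put $\bar\gamma=\sum_{\tau\in\Ic}\gamma_\tau\ge k/2$ and $\bar x=\bar\gamma^{-1}\sum_{\tau\in\Ic}\gamma_\tau\xtil_\tau$. Then
\[
\hat a_i^\top\xtil_t+\frac1{\bar\gamma}\sum_{\tau\in\Ic}(y_{\tau,i}-\hat a_i^\top x_\tau)
=a_i^\top\xtil_t+(a_i-\hat a_i)^\top(\bar x-\xtil_t)+\frac1{\bar\gamma}\sum_{\tau\in\Ic}\epsilon_{\tau,i}.
\]
Both $\bar x$ and $\xtil_t$ are within distance $r$ of the anchor, so the middle term is at most $2\beta r$ in absolute value. The last term is at most $\beta\sqrt k/\bar\gamma\le2\beta/\sqrt k$ in absolute value. Therefore
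\begin{equation}\label{eq:sandwich}
\max_ia_i^\top\xtil_t\le U_t\le\max_ia_i^\top\xtil_t+\frac{4\beta}{\sqrt k}+4\beta r .
\end{equation}
In particular, $a_i^\top\xtil_t\le\min\{2,U_t\}\le1/\gamma_t$, and so $x_t$ is feasible.

\subsection{Term I (Exploration Stage)}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix $x\in\Zc\cap\Yc$ and $t\in\mathcal H$. Write $\pi_t(x)=\gamma x$ and $w=\|x\|_{V_t^{-1}}$, and note that $w\ge|x|$. Since $x$ is feasible, $1/\gamma\le1+2\beta w$, that is, $1-\gamma\le2\beta\gamma w$. Since the round is not forced, $\gamma w\le B^{-1/2}\le1/(4\beta)$. Hence $\gamma\ge1/2$ and $\beta w\le1/2$, which proves the second claim. Next,
\[
f_t(\gamma x)-f_t(x)\le\frac{1-\gamma}2\le\beta\gamma w\le\frac{\beta^2}{2B}+\frac B2\gamma^2w^2 .
\]
Subtracting the bonus $B\gamma^2w^2$ gives
\begin{equation}\label{eq:comp}
\hat f_t(x)\le f_t(x)+\frac{\beta^2}{2B}-\frac B8|x|^2 .
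\end{equation}
Let $\omega_t=\min\{1,B\|x_t\|^2_{V_t^{-1}}\}$. By (F2) and $B\ge1$, we have $\sum_t\omega_t\le2B\bar d$. In a forced round, $f_t(x_t)-f_t(x)\le1=\omega_t$. In a Hedge round, $f_t(x_t)=\hat f_t(\xtil_t)+\omega_t$. By (F3) and $\Ec_{\rm az}$,
\[
\sum_{t\in\mathcal H}\big(\hat f_t(\xtil_t)-\hat f_t(x)\big)\le\sqrt{2\bar dN}+\sqrt{2T\log(4/\delta')} .
\]
Combining these facts with \eqref{eq:comp} and $N'\le N\le T$ completes the proof.
\end{proof}

\subsection{Term II (Anchored Stage)}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Consider a phase with first round $p$, last round $q$ and length $\ell=q-p+1$. Its anchor is $z_p$.

\paragraph{Cost within the phase:}
On $\Ec_\alpha$ we have $\Kc\subseteq\Yc$. So \eqref{eq:sandwich} gives $1-\gamma_t\le1/\gamma_t-1\le4\beta/\sqrt k+4\beta r$ when $k=t-p\ge1$. Since $f_t(x_t)-f_t(\xtil_t)\le(1-\gamma_t)/2$,
\begin{equation}\label{eq:scale}
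\sum_{t=p}^q\big(f_t(x_t)-f_t(\xtil_t)\big)\le\frac14+4\beta\sqrt\ell+2\beta r\ell .
\end{equation}
Round $q$ belongs to the phase, so $|z_q-z_p|\le r$ and $z_q$ lies in the domain of OGD. By (F4),
\begin{equation}\label{eq:ogd}
\sum_{t=p}^q\big(f_t(\xtil_t)-f_t(z_q)\big)\le\frac32\sqrt\ell .
\end{equation}

\paragraph{Gain from changing the anchor:}
Let $F_t^\star=F_t(z_t)$. Strong convexity gives $F_t(z)\ge F_t^\star+\mu|z-z_t|^2$ for all $z\in\Kc$. We use this at times $q$ and $p$, along with $f_q(z_{q+1})\ge f_q(z_q)-1$, to get
\begin{align*}
F^\star_{q+1}&=F_q(z_{q+1})+f_q(z_{q+1})\ge F_q(z_q)+\mu|z_{q+1}-z_q|^2+f_q(z_q)-1\\
&\ge F_p^\star+\sum_{t=p}^qf_t(z_q)+\mu|z_q-z_p|^2+\mu|z_{q+1}-z_q|^2-1 .
\end{align*}
Unless the phase is the last one, $|z_{q+1}-z_p|>r$, and then the two squared distances sum to at least $r^2/2$. With \eqref{eq:scale}, \eqref{eq:ogd} and $\beta\ge1$, we obtain
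\[
\sum_{t=p}^qf_t(x_t)\le F^\star_{q+1}-F^\star_p+7\beta\sqrt\ell+2\beta r\ell-\frac{\mu r^2}2\,\mathbb I\{q<T\}.
\]
Suppose that there are $M+1$ phases. The square roots of their lengths sum to at most $\sqrt{(M+1)T}\le\sqrt T+\sqrt{MT}$. Since $\mu r^3=\beta$, whatever the value of $M$,
\[
7\beta\sqrt{MT}-\frac{M\mu r^2}{2}\le\frac{49\beta^2T}{2\mu r^2}=\frac{49}2\beta rT .
\]
Since $0\in\Kc$, we have $F^\star_{t_0}=0$. Summing over the phases gives
\begin{equation}\label{eq:tele}
\sum_{t=t_0}^Tf_t(x_t)\le F^\star_{T+1}+7\beta\sqrt T+27\beta rT .
\end{equation}

\paragraph{The comparator:}
Here $N'=N\ge1$, so Lemma~\ref{lem:one} gives $\hat a_i^\top x+\beta|x|\le1+2\beta|x|\le2$. On $\Ec_\alpha$, also $\hat a_i^\top x+\alpha|x|\le1+2\alpha|x|$. Hence $x'=x/(1+2\alpha|x|)$ lies in $\Kc$, and $\|x'-x\|\le\alpha|x|$. Therefore
\[
F^\star_{T+1}-\sum_{t=t_0}^Tf_t(x)\le\mu|x|^2+\alpha T|x|\le2\mu|x|^2+\frac{\alpha^2T^2}{4\mu}.
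\]
Adding \eqref{eq:tele} completes the proof.
\end{proof}

\subsection{Completing the proof}

Let $x^\star$ be the best feasible action in hindsight. Choose $x\in\Zc$ within distance $1/(T(1+\bar S))$ of $(1-1/T)x^\star$. Then $x\in\Yc$ and $\|x-x^\star\|\le2/T$, so $R_T\le2+\text{Term I}+\text{Term II}$.

If $t_0>T$, then Term II is zero. Otherwise $N'=N<T$. The terms in $|x|^2$ in the two lemmas then cancel, because $2\mu=BN/8$. Moreover, $\mu\ge\bar R^3/(16\bar d^2\beta^2)$, and so by \eqref{eq:Rbar},
\begin{align}
\frac{\alpha^2T^2}{4\mu}&\le\frac{4(\bar d\alpha\beta T)^2}{\bar R^3}\le4\bar R,\label{eq:first}\\
27\beta rT&\le27\cdot16^{1/3}\,\frac{\bar d^{2/3}\beta^2T}{\bar R}\le69\bar R .\label{eq:second}
\end{align}
The remaining terms satisfy
\[
2\le\bar R,\quad 2B\bar d=2\bar R,\quad \frac{N\beta^2}{2B}\le\bar R,\quad \sqrt{2\bar dT}\le2\bar R,\quad 7\beta\sqrt T\le7\bar R .
\]
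Thus $R_T\le86\bar R+\sqrt{2T\log(4/\delta')}$. Undoing the normalization multiplies this by $DG$. \qed

\section{Proofs of Corollary~\ref{cor:minimax} and Proposition~\ref{prop:ext}}
\label{app:rest}

Write $\Psi_1=\sqrt d\,(d+L)^{1/4}(d+L')^{1/4}$ and $\Psi_2=d^{1/3}\sqrt L$. Under Assumption~\ref{ass:regime},
\begin{gather*}
\alpha=\Oc\big(\sigma\sqrt{\Lambda(d+L')}\big),\qquad \beta=\Oc\big(\sigma\sqrt{\Lambda(d+L)}\big),\\
\bar d\beta^2=\Oc\big(\Lambda^2\sigma\sqrt{(d+L)T}\big).
\end{gather*}
Since $\sigma\ge d^{-1/3}$, both $\sqrt{\bar dT}$ and $\sqrt{2T\log(4/\delta')}$ are at most $d^{1/3}\alpha\sqrt T$. This in turn is at most each of the first two terms of \eqref{eq:Rbar}.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
These estimates and Theorem~\ref{thm:upper} give the upper bound. For the lower bound, take $\delta_0<\min\{1/4,e^{-C}\}$.

If $L<Cd$, then $\Psi_2=\Oc(\Psi_1)$. Proposition~\ref{prop:learn} applies because $L'\ge C$, and it gives the claim. If $L\ge Cd$, then Theorem~\ref{thm:lower} gives the term $\Psi_2$. In this case, either Proposition~\ref{prop:learn} also gives the term $\Psi_1$, or $L>d^2(d+L')$ and hence $\Psi_1\le2\Psi_2$.

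For the expectation, the lower bound follows by taking $\delta'=\delta_0$. For the upper bound, run the algorithm with $\delta'=1/T$ and safety level $\min\{\delta,1/T\}$, and use $R_T\le DGT$ on the failure event.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
In the anchored stage, the safety proof uses only two properties of the candidates. They satisfy the second condition in \eqref{eq:K}, and within a phase they lie within distance $r$ of a common point. Both variants below keep these properties, so they are $\delta$-safe.

\paragraph{Nominal constraint:}
Replace the first condition in \eqref{eq:K} by $A_0x\le\one$, with $A_0$ in normalized units. Delete the first term of \eqref{eq:Rbar}. If $A=A_0$, then $\Kc\subseteq\Yc$, so \eqref{eq:tele} still holds. The comparator $x$ now lies in $\Kc$ itself, so the term $\alpha^2T^2/(4\mu)$ disappears and \eqref{eq:first} is not needed. The rest of the proof is unchanged and gives $R_T=\Oc(DG\bar R)$.

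\paragraph{Fixed cost:}
Run the anchored stage as a single phase with $r=0$, and let every $\xtil_t$ be the same minimizer of $f_1$ over $\Kc$. Replace the second term of \eqref{eq:Rbar} by $\beta\sqrt T$. If all costs equal $f_1$, then \eqref{eq:scale} and comparison with $x'\in\Kc$ give
\[
\text{Term II}\le\frac14+4\beta\sqrt T+\alpha T|x|\le7\beta\sqrt T+\frac{\alpha^2T^2}{4\mu}+\mu|x|^2 .
\]
So \eqref{eq:second} is not needed, and again $R_T=\Oc(DG\bar R)$.
\end{proof}

\end{document}
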